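# The Asymptotic Memory-Rate Tradeoff of Cache-Aided Multi-User PIR with Many Users, for Linear Answers or Small Caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cache-aided multi-user private information retrieval (MuPIR), $K$ users, each with a cache of size $M$ files, retrieve files from a library of $N$ files held by $B\ge2$ non-colluding servers. The servers know the caches and must learn nothing about the demands. The known general schemes multiply a coded caching rate by a PIR rate, and their optimality is in general known only within a constant factor. Let $\rho\in(0,1]$ solve $(1-\rho)(B-\rho)=(B-1)M\rho$. We construct a scheme of rate $N\rho$ for any number of users. It codes across files in the caches and never in the answers. For fixed $M$, as $N\to\infty$ and $K/N\to\infty$, we prove that this rate is asymptotically optimal among schemes with linear answers and arbitrary caches. If $M\le(2B-2)/(2B-1)$, it is asymptotically optimal among all schemes. For linear answers and $K\to\infty$, we also determine the optimal rate to within two files for every $N$, $B$ and $M$. In that setting we determine it exactly on an initial interval of cache sizes whose length tends to infinity with $N$.

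## I. Introduction

Private information retrieval (PIR) [1] lets a user download a file from replicated servers without revealing which file it wants. Coded caching [2] lets one broadcast serve many users who have stored parts of the library. Zhang et al. [3] combined the two problems. Vaidya and Rajan [4] reduced the subpacketization and upload cost of the resulting schemes with placement delivery arrays, and left exact optimality open.

The general schemes in both papers run PIR on top of a coded caching scheme with uncoded placement. We ask what the optimal rate is when the users are many and each cache is small compared with the library. In this regime, designing the caches and the private delivery jointly improves the rate by a constant factor.

*Notations.* We write $[m:n]=\{m,\dots,n\}$, $[n]=[1:n]$ and $t=KM/N$. For $M\ge0$, the number $\rho=\rho_B(M)$ is the unique solution in $(0,1]$ of
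$$(1-\rho)(B-\rho)=(B-1)M\rho. \tag{1}$$

### A. Coded Caching

For integer $t$, the Maddah-Ali–Niesen (MAN) scheme [2] has rate $(K-t)/(t+1)$. Yu, Maddah-Ali and Avestimehr removed its redundant transmissions and obtained the optimal rate under uncoded placement [5]. They also proved that this rate is within a factor $2.00884$ of optimal under arbitrary placement [6]. Coding across files in the caches can lower the rate when the caches are small [7], [8], [9].

### B. Placement Delivery Arrays

**Definition 1** ([10]). A $(D,F,Z,S)$ placement delivery array (PDA) is an $F\times D$ array $[p_{f,j}]$ with entries in $\{*\}\cup[S]$. Each column has $Z$ stars, and every integer occurs. Whenever two distinct cells $(f,j)$ and $(f',j')$ contain the same integer, $p_{f,j'}=p_{f',j}=*$.

In the usual interpretation, column $j$ is a user who knows the starred subfiles of every file. Each integer specifies a transmission, namely the sum of the requested subfiles in the cells containing it.

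The MAN PDA with parameter $\tau$ has $F=\binom D\tau$, $Z/F=\tau/D$ and $S=\binom D{\tau+1}$. We use the following result of [5]. If exactly $N$ distinct files are requested, all its transmissions are binary sums of a subset of them of size
$$\binom D{\tau+1}-\binom{D-N}{\tau+1}=\sum_{i=1}^N\binom{D-i}{\tau}. \tag{2}$$

### C. Private Information Retrieval

The optimal download for one user without a cache is $1+B^{-1}+\dots+B^{-(N-1)}$ files [11]. Tian, Sun and Chen [12] attain it with $B-1$ packets per file. Their queries are vectors over $\mathbb Z_B$ that differ in one coordinate. As in [4], we use queries of this form.

### D. Cache-Aided Private Information Retrieval

For one user, a cache known to the servers multiplies the optimal download by $1-M/N$ [13]. For $K$ users and integer $t$, the *product design* of [3] has rate
$$\min\Big\{N-M,\ \frac{K-t}{t+1}\Big(1+\frac1B+\dots+\frac1{B^{N-1}}\Big)\Big\}. \tag{3}$$
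That paper proves optimality within a factor of $8$, and exact optimality for $M\ge N(K-1)/K$. It also solves the case $N=K=2$ with $B\in\{2,3\}$. The MAN-based scheme of [4] has a slightly larger rate and the same factor-$8$ guarantee.

Improvements are known for two files [14]. They are also known for caches of size at most $1/K$, in a variant where the servers do not know which user holds which cache [15].

### E. Our Contributions

- Theorem 1 gives a scheme with linear answers and rate $N\rho_B(M)$, for every $K$.
- Theorem 2 shows that every scheme, linear or not, has rate at least $(N-M)\rho_B(M)$ if $0<M\le(2B-2)/(2B-1)$ and $K\ge N^2/M$. The gap to Theorem 1 is less than half a file.
- Theorem 3 gives the same lower bound for every $M$ when the answers are linear, with an error that vanishes as $K\to\infty$. The limiting gap is at most two files.
- Theorem 4 gives the exact optimal rate for linear answers as $K\to\infty$, for every $N$ and $B$, on an explicit interval of cache sizes.

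## II. System Model

Servers $0,\dots,B-1$ each store the library $\mathcal W=(W_0,\dots,W_{N-1})$, where $N,B\ge2$. The files are independent and uniform, with $L$ bits each.

*Placement Phase.* User $k\in[K]$ stores a function $\mathcal Z_k$ of the library, of size at most $ML$ bits, where $0\le M\le N$. The servers know these functions.

*Private Delivery Phase.* Given the demand vector $\mathbf d\in[0:N-1]^K$, the users jointly draw queries $Q_0,\dots,Q_{B-1}$ from finite sets, independently of the files. Server $b$ broadcasts a function $A_b$ of $(Q_b,\mathcal W)$, whose length is determined by $Q_b$. There are two requirements.

- *Privacy:* the distribution of each $Q_b$ does not depend on $\mathbf d$.
- *Correctness:* user $k$ recovers $W_{d_k}$ without error from $\mathcal Z_k$, $\mathbf d$, the queries and the answers.

*Rate.* The rate is the expected total length of the answers divided by $L$. Let $R^*(M)$ be its infimum over all schemes and file sizes.

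A scheme has *linear answers* if the files are vectors over a finite field and, for each query, the answer is linear in the files. Its caches and decoders may be arbitrary. Let $R^*_{\rm lin}(M)\ge R^*(M)$ be the infimum over these schemes. Both quantities are nondecreasing in $K$.

*Subpacketization level and upload cost.* These are the number of packets per file and $\sum_bH(Q_b)$, respectively.

## III. Main Results

For $0\le q<1$, define
$$M_q=\frac{B-1}{B-q}\,(q+q^2+\dots+q^N),\qquad R_q=\frac{BN(1-q)}{B-q}. \tag{4}$$
Substitution shows that the curve (1) has the parametrization
$$M=\frac{B-1}{B-q}\cdot\frac q{1-q},\qquad \rho=\frac{B(1-q)}{B-q}. \tag{5}$$
Since $B-1\le B-\rho\le B$, equation (1) also gives
$$1\le(M+1)\rho\le2,\qquad M\rho\le\frac B{B-1}. \tag{6}$$

**Theorem 1.** A $(D,F,Z,S)$ PDA with $D\ge N^K$ yields a MuPIR scheme with linear answers and
$$M=\frac{(B-1)S}{(B-1)F+Z},\qquad R=\frac{BNZ}{(B-1)F+Z}.$$
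Moreover, $R^*_{\rm lin}(M_q)\le R_q$ for all $K$ and all $q\in[0,1)$. In particular,
$$R^*_{\rm lin}(M)\le N\rho_B(M).$$

**Theorem 2.** If $0<M\le\frac{2B-2}{2B-1}$ and $K\ge N^2/M$, then
$$(N-M)\rho_B(M)\le R^*(M)\le N\rho_B(M).$$

**Theorem 3.** For all $N,K,B$ and $0<M\le N$, with $t=KM/N$,
$$R^*_{\rm lin}(M)\ge\Big(1-\frac MN-\frac{30}{\sqrt t}\Big)N\rho_B(M).$$
Consequently,
$$(N-M)\rho_B(M)\le\lim_{K\to\infty}R^*_{\rm lin}(M)\le N\rho_B(M).$$

**Theorem 4.** If $q\in[0,1)$ satisfies
$$\sum_{j=1}^{N-1}\frac{j(j+1)}{N-j}\,q^j\le1, \tag{7}$$
then $\lim_{K\to\infty}R^*_{\rm lin}(M_q)=R_q$.

Theorem 1 is proved in Section IV, and the converses in Section V.

**Remark.** The two-sided bounds in Theorems 2 and 3 differ by $M\rho$, which is at most $2$ by (6). This gap increases with $M$. At $M=\frac{2B-2}{2B-1}$ it equals $2B(B-1)/(2B-1)^2<1/2$.

**Remark.** Since $j(N-j)\ge N-1$, the sum in (7) is at most
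$$\frac{2q(1+2q)}{(N-1)(1-q)^4}.$$
Thus Theorem 4 covers any fixed cache size once $N$ is large enough. It covers $q\le1/3$ for every $N$, by this estimate for $N\ge7$ and direct evaluation for $N\le6$.

**Corollary 1.** Fix $B$ and $M>0$, and let $N\to\infty$ and $K/N\to\infty$. Then $R^*_{\rm lin}(M)/N\to\rho_B(M)$. If $M\le\frac{2B-2}{2B-1}$, then also $R^*(M)/N\to\rho_B(M)$.

*Proof.* The first claim follows from Theorems 1 and 3. For the second, fix $N'\ge2$ and put $s=\lfloor N/N'\rfloor$. In a scheme of rate $R$, set all but $sN'$ files to zero. Merge the remaining files in groups of $s$, and merge the users in groups of $s$, fixing the demands of any users left over. The members of a merged user request the $s$ parts of a merged file.

This gives a scheme with $N'$ files, $\lfloor K/s\rfloor\to\infty$ users, cache size $M$ and rate $R/s$. Theorem 2 yields $\liminf R/N\ge(1-M/N')\rho$. Now let $N'\to\infty$. ∎

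### A. Comparison with the Product Design

Take $B=2$ in the limit of Corollary 1. Both (3) and the MAN-based scheme of [4] give $R/N\to\min\{1,2/M\}$. Memory sharing improves this to $1-M/8$ for $M\le4$. The table compares the limits of $R/N$.

| $M$ | $1/3$ | $2/3$ | $1$ | $3$ | $10$ |
|---|---|---|---|---|---|
| Product design with memory sharing | 0.958 | 0.917 | 0.875 | 0.625 | 0.200 |
| $\rho_2(M)$ | 0.785 | 0.667 | 0.586 | 0.354 | 0.156 |

The first two values of $\rho_2$ are optimal among all schemes. The others are optimal for linear answers.

As $M\to0$, we have $\rho_B(M)=1-M+O(M^2)$. This matches the non-private cut-set bound $R\ge N(1-M)$ for $K\ge N$ [2], so privacy is free to first order. As $M\to\infty$, we have $\rho_B(M)\sim B/((B-1)M)$, which is the behavior of the product design.

## IV. Our Achievable Scheme

We use a PDA with the roles of caches and transmissions exchanged. Its columns are demand vectors, its stars are delivered, and its coded transmissions are cached. Each answer symbol then involves only one file. The mask that hides the demands can therefore carry an extra packet of that file.

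An exchange of caches and transmissions appears in [16] for two users and two files. Virtual users are a standard device in demand-private caching [17]. Extra uncached packets, recovered after the rest of the file, were used for two-file MuPIR in [14].

### A. Example

This compact version of the construction achieves $(M,R)=(2/3,2N/3)$ for $B=2$ and any $K$.

Let $F=2^{KN}$, and use a field of characteristic two with at least $F$ elements. File $n$ consists of symbols $W_n[\sigma]$, indexed by the binary $K\times N$ matrices $\sigma$, and a vector $C_n$ of $F/2$ further symbols. Write $e_{k,n}$ for a unit matrix. User $k$ stores
$$\mathcal Z_k[\sigma]=\sum_nW_n[\sigma+e_{k,n}]\quad\text{for all }\sigma,$$
so $M=2/3$.

Let $E=\sum_ke_{k,d_k}$. Choose $Q_0$ uniformly among the binary matrices with even row sums, and put $Q_1=Q_0+E$. Then $Q_1$ is uniform among the matrices with odd row sums, so both queries are private. Let $\mathbf G$ be an $(F/2)\times F$ Vandermonde matrix with distinct nodes. For each $n$, server $b$ sends
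$$C_n+\mathbf G\big(\langle Q_b,\sigma\rangle W_n[\sigma]\big)_\sigma,$$
where the inner product is taken modulo two.

Adding the two answers reveals, for every file, the $F/2$ symbols with $\langle E,\sigma\rangle=1$. For such a $\sigma$, the only unknown term of $\mathcal Z_k[\sigma]$ is $W_{d_k}[\sigma+e_{k,d_k}]$. User $k$ thus recovers all the symbols $W_{d_k}[\cdot]$, and then obtains $C_{d_k}$ from either answer.

The rate is $NF/(3F/2)=2N/3$. The upload cost is $2K(N-1)$ bits, as in [4].

### B. General Description

Label the first $N^K$ columns of the PDA with the distinct demand vectors, and label any other columns with arbitrary demand vectors. Let $\mathbf d^{(j)}$ be the label of column $j$, and let $f(j,1),\dots,f(j,Z)$ be its starred rows. Packets are added over $\mathbb F_2$.

***Placement Phase.*** Split file $n$ into $(B-1)F+Z$ equal packets. They form $F$ subfiles $W_n^f=(W^f_{n,1},\dots,W^f_{n,B-1})$ and $Z$ extra packets $C_{n,1},\dots,C_{n,Z}$. Set $W^f_{n,0}=0$. User $k$ stores
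$$\mathcal Z_{k,s}=\sum_{(f,j):\,p_{f,j}=s}W^f_{d^{(j)}_k},\qquad s\in[S].$$

***Private Delivery Phase.*** Let $j^*\in[N^K]$ be the column labelled by the actual demand vector. The users choose $\mathbf V$ uniformly among the vectors of $\mathbb Z_B^{N^K}$ with coordinate sum zero. They send $Q_b=\mathbf V+b\,e_{j^*}$ to server $b$, where $e_{j^*}$ is a unit vector. The server broadcasts
$$A_{b,n,z}=C_{n,z}+\sum_{j\in[N^K]}W^{f(j,z)}_{n,Q_{b,j}},\qquad n\in[0:N-1],\ z\in[Z].$$

*Decoding.* Fix $n$ and $z$. The $B$ answers differ only in the term $j=j^*$, whose packet index takes every value in $\mathbb Z_B$. Subtracting the answer with index zero from the others reveals $W_n^{f(j^*,z)}$. Every user therefore learns the subfiles starred in column $j^*$, for all files.

Suppose $p_{f,j^*}=s$. By Definition 1, all other terms of $\mathcal Z_{k,s}$ lie in rows starred in column $j^*$. User $k$ cancels them and obtains $W^f_{d_k}$. Once it knows every $W^f_{d_k}$, it obtains $C_{d_k,z}$ from $A_{0,d_k,z}$.

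*Rate.* A cache holds $(B-1)S$ packets, and the servers send $BNZ$ packets. This gives the first claim of Theorem 1.

For rational $q\in(0,1)$, take a MAN PDA with $D\ge N^K$ and $\tau=(1-q)D$. Each cache is the set of MAN transmissions for a demand vector containing all $N$ files. By (2), it suffices to store
$$\sum_{i=1}^N\binom{D-i}{\tau}\le F\sum_{i=1}^Nq^i$$
of them. Since $Z/F=1-q$, the cache size is at most $M_q$ and the rate is $R_q$. Irrational $q$ follows by approximation from below, and $q=0$ by sending the whole library. Comparing (4) with (5) gives $R^*_{\rm lin}(M)\le N\rho_B(M)$.

*Proof of Privacy.* For every demand vector, $Q_b$ is uniform among the vectors with coordinate sum $b$. This completes the proof of Theorem 1. ∎

*Subpacketization level and Upload cost.* These are $(B-1)F+Z$ and $B(N^K-1)\log_2B$ bits. Both are very large, and we make no optimality claim for them.

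## V. Converse Proofs

### A. Fixing the Query of One Server

Entropies are measured in units of $L$ bits. It suffices to bound $R=\sum_bH(A_b|Q_b)$ from below, since this is at most the rate. Number the servers so that server $0$ contributes the largest term.

Draw $Q_0$. For each $\mathbf d$, draw the other queries from their conditional distribution given $Q_0$. By privacy, this produces the correct joint distribution for every $\mathbf d$. Let $Y=A_0$, and let $X_{\mathbf d}$ consist of all $B$ answers for $\mathbf d$. Thus every $X_{\mathbf d}$ contains the same $Y$.

From now on, $H$ denotes entropy over the files with the queries and all other auxiliary choices fixed. Its mean over these choices is $\bar H$. We have $\bar H(Y)\ge R/B$ and $\bar H(X_{\mathbf d})\le R$.

For a random demand vector independent of this collection of queries, write $X=X_{\mathbf d}$ and put
$$u=\bar H(\mathcal W|X),\quad v=\bar H(\mathcal W|Y),\quad r=\bar H(X|Y),\quad \delta=\frac1N\sum_n\bar H(W_n|X).$$
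Then
$$u\ge N-R,\qquad v\le N-\frac RB,\qquad r\le\frac{B-1}BR,\qquad \delta\ge\frac uN. \tag{8}$$
Let $\mathcal J$ be an independent random $j$-set of file indices, containing each index with probability $j/N$. Shearer's inequality and subadditivity give, respectively,
$$\bar H(\mathcal W|Y,W_{\mathcal J})\le\Big(1-\frac jN\Big)v,\qquad \bar H(\mathcal W|X,W_{\mathcal J})\ge u-j\delta. \tag{9}$$
Finally, put $R_\circ=(N-M)\rho$. From $N-R_\circ\ge N(1-\rho)$ and (1),
$$(N-R_\circ)\Big(N-M-\frac{R_\circ}B\Big)\ge\frac{B-1}B\,NMR_\circ. \tag{10}$$

### B. Proof of Theorem 2

We adapt the argument for Theorem 4 of [6], exchanging caches and transmissions and conditioning on $Y$.

Let $m\ge N$ be an integer with $mN\le K$. Assign the labels $(a,i)\in\mathbb Z_N\times[m]$ to distinct users uniformly at random. For each $\ell\in[m+N-1]$, define a demand vector as follows:

- User $(a,i)$ requests $W_{a+\ell-i}$ if $1\le\ell-i\le N-1$, and $W_a$ otherwise.
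- Unlabelled users request $W_0$.

Call the resulting answers $X_\ell$. In each of these vectors, every file is requested by exactly $m$ labelled users. The vectors therefore have the same distribution, so $u$ and $\delta$ do not depend on $\ell$.

Fix $a$. Put $E_j=(Y,W_a,\dots,W_{a+j-1})$. Let $T_i$ consist of the caches of users $(a,i),\dots,(a,m)$, with $T_{m+1}$ empty. For $i\in[m]$ and $j\in[N-1]$, the pair $(X_{i+j},T_i)$ determines $W_{a+j}$. Hence
$$\begin{aligned}H(W_{a+j}|T_i,E_j)&=I(W_{a+j};X_{i+j}|T_i,E_j)\\&\le H(X_{i+j}|T_{i+1},E_j)-H(X_{i+j}|T_i,E_{j+1}).\end{aligned}$$
Sum over $i$ and $j$. The right side telescopes on each diagonal $i+j=\ell$, so
$$\sum_{i=1}^mH(\mathcal W|T_i,E_1)\le\sum_{\ell=1}^mH(X_\ell|T_\ell,E_1)+\sum_{j=1}^{N-1}H(X_{m+j}|E_j).$$
Equivalently,
$$\sum_{\ell=1}^mH(\mathcal W|X_\ell,T_\ell,W_a)\le\sum_{j=1}^{N-1}\big[H(\mathcal W|E_j)-H(\mathcal W|X_{m+j},E_j)\big]. \tag{11}$$

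Under demand vector $\ell$, every user in $T_\ell$ decodes $W_a$. Each of their caches therefore has entropy at most $M-H(W_a|X_\ell)$ given $(X_\ell,W_a)$. Average (11) over $a$ and all other choices, and use (9):
$$\sum_{\ell=1}^m\big[u-\delta-(m-\ell+1)(M-\delta)\big]\le\sum_{j=1}^{N-1}\Big[\Big(1-\frac jN\Big)v-u+j\delta\Big].$$
Rearranging gives
$$\binom{m+1}2M+\frac{N-1}2v\ge(m+N-1)u+\Big[\binom m2-\binom N2\Big]\delta.$$
The last coefficient is nonnegative. Using (8) and writing $y=NM/(N-R/B)$, we obtain
$$\frac{N-R}{N-R/B}\le\frac{m(m+1)y+N(N-1)}{(m+N)(m+N-1)}. \tag{12}$$

Suppose $R<R_\circ$. The assumption on $M$ means that $q\le1/2$ in (5). Therefore
$$M\le y\le\frac M{1-\rho/B}=\frac q{1-q}\le1.$$
Choose $m=\lfloor N/y\rfloor$. Then $m\ge N$ and $mN\le N^2/M\le K$, as required.

The right side of (12) is affine in $y$. It agrees with the concave function $Ny/(N+(N-1)y)$ at $N/(m+1)$ and $N/m$, and $y$ lies between these points. The left side of (12) is thus at most that function, which rearranges to
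$$(N-R)\Big(N-M-\frac RB\Big)\le\frac{B-1}B\,NMR.$$
On $[0,R_\circ]$, the left side decreases with $R$ and the right side strictly increases. This contradicts (10). ∎

### C. Two Lemmas for Linear Answers

A linear map over a finite field is also linear over its prime subfield, so we may assume that the field is $\mathbb F_p$.

The first lemma is the entropy form of the Brascamp–Lieb inequality on finite abelian groups; see [18]. We include a proof by the doubling method of [19].

**Lemma 1.** Let $\pi_i$ be finitely many linear maps on a finite $\mathbb F_p$-vector space, and let $\lambda,c_i\ge0$. Over random vectors $\xi$, the functional
$$\Phi(\xi)=\lambda H(\xi)-\sum_ic_iH(\pi_i\xi)$$
is maximized by the uniform distribution on some subspace.

*Proof.* By compactness, choose a maximizer $\xi$ of largest entropy. Let $\xi'$ be an independent copy, and put $\zeta=\xi+\xi'$. Then
$$2H(\xi)=H(\zeta)+H(\xi|\zeta),\qquad 2H(\pi_i\xi)\ge H(\pi_i\zeta)+H(\pi_i\xi|\zeta).$$
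Each conditional law of $\xi$ given $\zeta$ has $\Phi$ at most $\Phi(\xi)$. It follows that $\zeta$ is also a maximizer. Hence $H(\zeta)\le H(\xi)=H(\zeta|\xi')$, and $\zeta$ is independent of $\xi'$.

The law of $\xi$ is therefore invariant under translation by differences of its support points. It is uniform on a coset of a subspace, and translation does not change $\Phi$. ∎

We identify a subspace $U$ of linear forms on the library with the values of those forms. Its entropy is proportional to its dimension. In particular, $Y$ and $X$ are subspaces.

Choose $\mathbf d$ and $k\in[K]$ uniformly and independently. Let $\mathbb E_i$ average over $d_{i+1},\dots,d_K$. For $\lambda\in[0,1]$, define
$$G_i(U,\lambda)=\lambda H(\mathcal W|U)-\mathbb E_iH(X|U).$$
This function is supermodular in $U$, because $\dim U$ is modular and $\dim(X+U)$ is submodular. In particular, the sum of two maximizers is a maximizer.

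For a set $\mathcal J$ of file indices, let $U^{\mathcal J}_\lambda$ be the largest maximizer of $G_{k-1}(\cdot,\lambda)$ among the subspaces containing $Y+W_{\mathcal J}$. These subspaces form a filtration of Harder–Narasimhan type. For fixed $\mathcal J$, they do not depend on $d_k$. We need three properties.

*Nesting.* The subspace $U_0^{\mathcal J}$ contains all forms, and
$$U^{\mathcal J}_\lambda\subseteq U^{\mathcal J'}_{\lambda'}\qquad\text{if }\mathcal J\subseteq\mathcal J'\text{ and }\lambda'\le\lambda. \tag{13}$$
To see (13), call the two subspaces $U$ and $U'$, and write $G=G_{k-1}$. Then
$$\begin{aligned}G(U+U',\lambda')-G(U',\lambda')&\ge G(U,\lambda')-G(U\cap U',\lambda')\\&\ge G(U,\lambda)-G(U\cap U',\lambda)\ge0.\end{aligned}$$
Since $U'$ is the largest maximizer, $U+U'=U'$.

*Area.* The maximum of $G_{k-1}$ is piecewise linear in $\lambda$. It vanishes at zero and has slope $H(\mathcal W|U_\lambda^{\mathcal J})$ almost everywhere. Comparing it with the value at $Y+W_{\mathcal J}$ gives, for fixed $\mathcal J$ and $\theta\in[0,1]$,
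$$\int_0^\theta\bar H(\mathcal W|U_\lambda^{\mathcal J})\,d\lambda\ge\bar H(\mathcal W|X,W_{\mathcal J})-(1-\theta)\bar H(\mathcal W|Y,W_{\mathcal J}). \tag{14}$$

*Stability.* The subspaces remain nearly optimal after $d_k$ is revealed. Define
$$\epsilon^{\mathcal J}_\lambda=\max_{U\supseteq Y+W_{\mathcal J}}G_k(U,\lambda)-G_k(U_\lambda^{\mathcal J},\lambda)\ge0.$$
For fixed $\mathcal J$, let $g_i$ be the mean of the maximum of $G_i$. The mean of $\epsilon_\lambda^{\mathcal J}$ given $k$ is $g_k-g_{k-1}$. Also $g_K\le\lambda\bar H(\mathcal W|Y,W_{\mathcal J})\le g_0+r$. Averaging over $k$ gives
$$\mathbb E\,\epsilon_\lambda^{\mathcal J}\le r/K. \tag{15}$$

For a function $h$ on $[0,1]$, write
$$(\mathcal Ph)(\lambda)=(1-\lambda)h(\lambda)+\int_0^\lambda h(\mu)\,d\mu.$$

**Lemma 2.** Let $T$ be any function of the files and $\mathcal J$ a set of indices, both selected using only $k$, $d_k$ and independent randomness. Suppose that $\eta>0$ and $\mathbb E\,\epsilon^{\mathcal J}_\mu\le\eta$ for all $\mu$. Put $h(\lambda)=\bar H(T|U_\lambda^{\mathcal J})$. Then
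$$\bar H(T|X,U_\lambda^{\mathcal J})\ge(\mathcal Ph)(\lambda)-2\sqrt{\lambda h(\lambda)\eta}-\eta.$$

*Proof.* Fix all auxiliary choices except $d_{k+1},\dots,d_K$. For $\mu'<\mu$, put $U=U^{\mathcal J}_\mu$ and $U'=U^{\mathcal J}_{\mu'}$, so that $U\subseteq U'$. We first show that
$$\mathbb E_kI(T;X|U)-\mathbb E_kI(T;X|U')\le\mu I(T;U'|U)+\epsilon_\mu^{\mathcal J}. \tag{16}$$

Let $X'=(X+U)\cap U'$. Two subspaces are conditionally independent given their intersection, so $I(X;U'|X')=0$. Consequently,
$$I(T;X|U)=I(T;X'|U)+I(T;X|X')\le I(T;X'|U)+I(T;X|U').$$

Given the values of $T$ and $U$, the value of $U'$ is a random point in a translate of the dual of $U'/U$. Each $X'$ is a linear image of this point. By Lemma 1, there is a subspace $U''$ with $U\subseteq U''\subseteq U'$ such that
$$\mu H(U'|T,U)-\mathbb E_kH(X'|T,U)\le\mu H(U'|U'')-\mathbb E_kH(X'|U'').$$
Since $X'$ is a function of $(X,U)$, it follows that
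$$\begin{aligned}\mathbb E_kI(T;X'|U)-\mu I(T;U'|U)&\le\mathbb E_kI(U'';X|U)-\mu H(U''|U)\\&=G_k(U'',\mu)-G_k(U,\mu)\le\epsilon_\mu^{\mathcal J}.\end{aligned}$$
This proves (16).

Now sum (16) over the grid $\mu_i=i\lambda/m$, $i\in[m]$, and average. All conditional entropies vanish at $\mu_0=0$, and $h$ is nondecreasing. Thus
$$\begin{aligned}h(\lambda)-\bar H(T|X,U_\lambda^{\mathcal J})&\le\sum_{i=1}^m\mu_i\big(h(\mu_i)-h(\mu_{i-1})\big)+m\eta\\&\le\lambda h(\lambda)-\int_0^\lambda h+\frac{\lambda h(\lambda)}m+m\eta.\end{aligned}$$
Take $m=\lfloor\sqrt{\lambda h(\lambda)/\eta}\rfloor+1$. ∎

### D. Proof of Theorem 3

We may assume $M<N$, $t\ge1$ and $R<R_\circ$. Put
$$x=\frac{N-R_\circ}{N-R_\circ/B},\qquad \theta=1-\frac{N-1}Nx^2,\qquad c=N-(N-1)x.$$
Then $0<1-x<\theta<1$. Since $1-x\le R_\circ/N$, (6) gives
$$N\theta\le1+2R_\circ\le(2N+1)\rho\le\tfrac52N\rho. \tag{17}$$

Take $\mathcal J=\emptyset$, omit it from the notation, and let $T=(\mathcal Z_k,W_{d_k})$. Define
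$$h(\lambda)=\bar H(T|U_\lambda),\qquad z(\lambda)=\bar H(\mathcal Z_k|U_\lambda),\qquad \nu(\lambda)=\bar H(\mathcal W|U_\lambda).$$
The index $d_k$ is uniform and independent of $k$ and of the choice of $U_\lambda$. Subadditivity therefore gives
$$\nu-z\le N(h-z). \tag{18}$$

By (6) and (8), $r/K\le1/t$. By (6) and (17), $\lambda h(\lambda)\le\theta(M+1)\le5$ for $\lambda\le\theta$. Correctness gives $\bar H(T|X,U_\lambda)\le z(\lambda)$. Lemma 2 with $\eta=1/t$ now yields
$$(\mathcal Ph)(\lambda)\le z(\lambda)+6/\sqrt t,\qquad 0\le\lambda\le\theta.$$

The derivative of $(1-\lambda)^{-1}\int_0^\lambda h$ is $(1-\lambda)^{-2}(\mathcal Ph)(\lambda)$ almost everywhere. Multiply the last inequality by $(1-\theta)/(1-\lambda)^2$ and integrate:
$$\int_0^\theta h\le\int_0^\theta\frac{1-\theta}{(1-\lambda)^2}z(\lambda)\,d\lambda+\frac{6\theta}{\sqrt t}.$$
Combining this with (14) and (18),
$$u-(1-\theta)v\le(N-1)\int_0^\theta\Big(\frac{x^2}{(1-\lambda)^2}-1\Big)z(\lambda)\,d\lambda+\frac{6N\theta}{\sqrt t}.$$
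The bracket is positive only for $\lambda>1-x$. Its integral over $[1-x,\theta]$ is $c^2/(N(N-1))$, and $0\le z\le M$. By (8),
$$\varphi(R):=N-R-(1-\theta)\Big(N-\frac RB\Big)\le\frac{Mc^2}N+\frac{6N\theta}{\sqrt t}.$$

Inequality (10) is equivalent to $N-R_\circ\ge Mc$. Hence
$$\varphi(R_\circ)=\frac{(N-R_\circ)c}N\ge\frac{Mc^2}N.$$
The affine function $\varphi$ has slope at most $-1/2$. Using (17), we conclude that
$$R_\circ-R\le\frac{12N\theta}{\sqrt t}\le\frac{30N\rho}{\sqrt t}.$$
∎

### E. Proof of Theorem 4

Theorem 1 gives the upper bound. For the converse, fix $N$, $B$ and $q$, and consider schemes with $M=M_q$ and $R\le N$. By (15), Lemma 2 applies to a random $\mathcal J$ with $\eta=2^NN/K$. Every $o(1)$ below tends to zero as $K\to\infty$, uniformly in $\lambda$ and in the scheme.

For a uniform $j$-set $\mathcal J$, put
$$z_j(\lambda)=\bar H(\mathcal Z_k|U_\lambda^{\mathcal J}),\qquad \nu_j(\lambda)=\bar H(\mathcal W|U_\lambda^{\mathcal J}).$$
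Write $n=d_k$, and choose $\mathcal J$ uniformly among the $j$-sets avoiding $n$. Both $\mathcal J$ and $\mathcal J\cup\{n\}$ are uniform sets, independent of the queries, of $k$ and of $d_1,\dots,d_{k-1}$. Given $\mathcal J$, the index $n$ is uniform outside it. Hence
$$\bar H(W_n|U_\lambda^{\mathcal J})\ge\frac{\nu_j(\lambda)}{N-j}.$$

For any subspace $U$, correctness gives
$$H(\mathcal Z_k|U)\ge H(W_n|X,U)+H(\mathcal Z_k|X,U,W_n). \tag{19}$$
Take $U=U_\lambda^{\mathcal J}$. By (13), $U+W_n\subseteq U_\lambda^{\mathcal J\cup\{n\}}$. Applying Lemma 2 to both terms gives
$$z_j\ge\mathcal P\Big(\frac{\nu_j}{N-j}+z_{j+1}\Big)-o(1),\qquad j\in[N-1]. \tag{20}$$

Next take $U=Y$ in (19), and use $Y+W_n\subseteq U_1^{\{n\}}$. Given $\mathbf d$, the law of $n$ is the empirical distribution of the demands. Its mean $\ell_1$ distance from the uniform distribution is at most $\sqrt{N/K}$. Thus $\bar H(W_n|X)=\delta+o(1)$, and Lemma 2 gives
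$$M\ge\delta+\int_0^1z_1-o(1). \tag{21}$$

Define $\Lambda_jh=\int_0^1j(1-\lambda)^{j-1}h(\lambda)\,d\lambda$. Changing the order of integration shows that $\Lambda_j\mathcal P=\Lambda_{j+1}$. Apply $\Lambda_j$ to (20) and substitute successively into (21). Since $z_N=0$,
$$M\ge\delta+\sum_{j=1}^{N-1}\frac{\Lambda_{j+1}\nu_j}{N-j}-o(1). \tag{22}$$

By (9) and (14), $0\le\nu_j\le(1-j/N)v$ and $\int_0^1\nu_j\ge u-j\delta$. The function $(1-\lambda)^j-q^j$ is negative only for $\lambda>1-q$. Therefore
$$\begin{aligned}\Lambda_{j+1}\nu_j&=(j+1)q^j\int_0^1\nu_j+(j+1)\int_0^1\big((1-\lambda)^j-q^j\big)\nu_j(\lambda)\,d\lambda\\&\ge(j+1)q^j(u-j\delta)-jq^{j+1}\Big(1-\frac jN\Big)v.\end{aligned}$$
Write $\delta=u/N+e$, where $e\ge0$. Then (22) becomes
$$M\ge\frac uN\sum_{j=0}^{N-1}(j+1)q^j-\frac vN\sum_{j=0}^{N-1}jq^{j+1}+e\Big(1-\sum_{j=1}^{N-1}\frac{j(j+1)}{N-j}q^j\Big)-o(1).$$
By (7), the term containing $e$ is nonnegative. Using (8),
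$$M_q\ge\Big(1-\frac RN\Big)\sum_{j=0}^{N-1}(j+1)q^j-\Big(1-\frac R{BN}\Big)\sum_{j=0}^{N-1}jq^{j+1}-o(1).$$
Apart from the error term, the right side is affine and strictly decreasing in $R$. It equals $M_q$ at $R=R_q$, because
$$1-\frac{R_q}{BN}=\frac{B-1}{B-q},\qquad 1-\frac{R_q}N=q\,\frac{B-1}{B-q}.$$
Hence $R\ge R_q-o(1)$. ∎

## VI. Conclusion

For fixed cache size, many files and many users per file, the optimal MuPIR rate with linear answers is asymptotic to $N\rho_B(M)$. The same holds for unrestricted schemes when $M\le(2B-2)/(2B-1)$. Our scheme attains this rate by caching the coded transmissions of a PDA and using the privacy masks to deliver additional packets. For linear answers and $K\to\infty$, it is exactly optimal at finite $N$ in the range (7).

We have not determined whether nonlinear answers help at larger cache sizes. Our converses also do not give the tradeoff when $KM/N$ stays bounded. Attaining the new rate with a subpacketization level comparable to that of [4] remains open.
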